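# THE COMPLEXITY OF DISTRIBUTIONALLY ROBUST QUADRATIC CHANCE CONSTRAINTS UNDER ELLIPSOIDAL MEAN INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study one quadratic chance constraint that must hold for every distribution on $\mathbb R^k$ with a known positive definite covariance matrix and a mean in a given ellipsoid. This is a basic case of a question left open by Ding, Huang and Xiao. Fix the risk level and normalize the covariance to the identity. When $k$ and the magnitudes of the data are at most $N$, we compute the worst case value-at-risk within $1/N$ in time $N^{O(\log^2N)}$, up to a factor polynomial in the input length. We then prove that, under the exponential time hypothesis, the exponent cannot be reduced to $o(\log^2N)$, even for bilinear functions. We also prove that testing exact feasibility is coNP-hard even when the matrix of the ellipsoid is within $2^{-k}$ of $aI$. Here $a$ is any fixed positive rational below an explicit threshold depending on the risk level. Both lower bounds use indefinite quadratic functions.

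## 1. Introduction.

A distributionally robust chance constrained problem (DRCCP) requires an uncertain inequality to hold with probability at least $1-\varepsilon$ under every distribution in an information set. Sets described by two moments are popular because they often lead to tractable conic programs.

For a linear inequality with exact mean and covariance, second order cone forms were obtained by El Ghaoui et al. [7] and by Calafiore and El Ghaoui [4]. Zymler et al. [19, 20] gave an exact semidefinite form for every quadratic inequality, definite or not, and applied it to delta-gamma portfolios. Yang and Xu [18] treated other nonlinear inequalities. Inexact moments have also been studied. Delage and Ye [5] placed the mean in an ellipsoid and bounded the second moment about the nominal mean. Xie and Ahmed [17] considered convex moment constraints, and Nguyen et al. [14] obtained a semidefinite form for the value-at-risk (VaR) of a quadratic loss over a Gelbrich ball.

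On the other hand, hardness is known to arise from higher moments, restricted supports or joint constraints; see [2, 9, 16]. None of these features is present below.

Ding, Huang and Xiao [6] let the mean and the covariance vary separately in convex compact sets. For a linear inequality they obtained a convex program that is tractable whenever the relevant support functions are. In their conclusions, they left open the equivalent form of a nonlinear constraint under this information set. Their covariance is centered at the unknown true mean, so their set of distributions, unlike that of [5], need not be convex.

A favorable test case is a quadratic inequality with an exact covariance and an ellipsoid of means. For each fixed mean the constraint is semidefinite, and a quadratic function is easy to maximize over an ellipsoid. Does tractability survive when the two are combined?

We show that it does not, unless P = NP. Under the exponential time hypothesis, we also determine the cost of evaluating such a constraint approximately, up to a constant factor in the exponent. We know of no earlier hardness result or quasi-polynomial algorithm for this problem. The two bounds have a common cause. To accuracy $1/N$, the worst case VaR depends on the mean through $O(\log^2N)$ quadratic functions, and this many quadratic equations can be encoded in it.

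Several tools are borrowed. The algorithm uses the rational approximation rate of Newman [13], in a quadrature form going back to Stenger [15]. It also uses the solution of few quadratic equations by Barvinok [1] and by Grigoriev and Pasechnik [8]. Splitting a formula into blocks to obtain a quasi-polynomial lower bound is a standard device; see [11].

Section 2 gives the algorithm and a closed form for the worst case VaR of centered quadratic functions. Section 3 proves the matching lower bound, using thin ellipsoids. Section 4 proves coNP-hardness for nearly spherical ellipsoids of small fixed radius. Section 5 concludes.

## 2. Quadratic DRCCP under ellipsoidal mean information.

In this section, we study the problem

$$
\min\ c^Tx\quad\text{s.t.}\quad \inf_{\mathbb P\in\mathcal P_1}\mathbb P\big(g(\xi,x)\le0\big)\ge1-\varepsilon,\quad x\in\chi, \tag{1}
$$

where $g$ is quadratic in $\xi\in\mathbb R^k$ and affine in $x$, and

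$$
\mathcal P_1=\{\mathbb P:\ \mathbb E_{\mathbb P}[\xi]\in\mathcal U_\mu,\ \operatorname{Cov}_{\mathbb P}(\xi)=\Sigma_0\},\qquad
\mathcal U_\mu=\{\mu_0+A\zeta:\|\zeta\|\le1\}.
$$

Here $\Sigma_0\succ0$ and $A\in\mathcal S^k$, the space of symmetric matrices. After an affine change of $\xi$, we take $\mu_0=0$ and $\Sigma_0=I$ throughout. The risk level $\varepsilon\in(0,1)$ is a fixed rational number, on which implied constants may depend. Put

$$
\kappa=\sqrt{(1-\varepsilon)/\varepsilon},\qquad \rho=\min\{\kappa,1/\kappa\}.
$$

Norms are Euclidean or spectral. We write $\operatorname{tr}B_+$ for the sum of the positive eigenvalues of $B$, and $\mathrm i$ for the imaginary unit.

Fix a decision $x$ and write

$$
g(\xi)=\xi^TQ\xi+2q^T\xi+r,\qquad
G=\begin{pmatrix}Q&q\\q^T&r\end{pmatrix},\qquad
E=\begin{pmatrix}0&0\\0&1\end{pmatrix}.
$$

**Lemma 2.1.** [19, Section 2] *For $\mu\in\mathbb R^k$, let*

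$$
\Omega=\begin{pmatrix}I+\mu\mu^T&\mu\\ \mu^T&1\end{pmatrix},\qquad
V_\mu(g)=\inf_{\tau,Y}\Big\{\tau+\tfrac1\varepsilon\operatorname{tr}(\Omega Y):\ Y\succeq0,\ Y\succeq G-\tau E\Big\}.
$$

*Then $\mathbb P(g(\xi)\le0)\ge1-\varepsilon$ for all $\mathbb P$ with mean $\mu$ and covariance $I$ if and only if $V_\mu(g)\le0$.*

We have $\Omega=TT^T$ and $T^TET=E$ for $T=\begin{pmatrix}I&\mu\\0&1\end{pmatrix}$. Minimizing over $T^TYT$ gives

$$
V_\mu(g)=\inf_\tau\Big\{\tau+\tfrac1\varepsilon\operatorname{tr}(G_\mu-\tau E)_+\Big\},\qquad
G_\mu=\begin{pmatrix}Q&q_\mu\\q_\mu^T&g(\mu)\end{pmatrix}, \tag{2}
$$

where $q_\mu=q+Q\mu$. In particular,

$$
|V_\mu(g)-V_{\mu'}(g')|\le\frac{k+1}{\varepsilon}\,\|G_\mu-G'_{\mu'}\|. \tag{3}
$$

The chance constraint in (1) is therefore $V(g)\le0$, where

$$
V(g)=\max_{\|\zeta\|\le1}V_{A\zeta}(g).
$$

Since $V(g-\gamma)=V(g)-\gamma$, the number $V(g)$ is the worst case VaR of $g(\xi)$. Computing it is an instance of (1) with one decision variable.

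**Problem (VaR).** The input is an integer $N\ge2$ and rational matrices $A\in\mathcal S^k$ and $G\in\mathcal S^{k+1}$, with $k\le N$ and all entries at most $N$ in absolute value. The task is to compute $V(g)$ with additive error at most $1/N$. We denote the input length by $\ell$.

The algorithm needs two more lemmas.

**Lemma 2.2.** [8, Theorem 1.2] *Whether $m$ quadratic equations in $n\ge2$ variables, with rational coefficients, have a real solution can be decided in time $n^{O(m)}$ times a fixed polynomial in their bit length.*

**Lemma 2.3.** (cf. [13, 15]) *Let $L\ge1$, $0<\theta\le1/2$ and $h=1/\lceil\ln(L/\theta)\rceil$. Let $\omega_1,\dots,\omega_m$ be the points of $\{e^{jh}:j\in\mathbb Z\}$ in $[\theta,L^2/\theta]$. Then $m=O(\log^2(L/\theta))$ and, uniformly for $|y|\le L$,*

$$
|y|=\frac{2h}{\pi}\sum_{j=1}^m\frac{\omega_jy^2}{y^2+\omega_j^2}+O(\theta). \tag{4}
$$

*Proof.* For $y\ne0$, the corresponding expression with all the points $e^{jh}$ equals

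$$
|y|\,\frac h\pi\sum_{j\in\mathbb Z}\operatorname{sech}(jh-\ln|y|)
=|y|\sum_{j\in\mathbb Z}\operatorname{sech}(\pi^2j/h)\,e^{-2\pi\mathrm ij\ln|y|/h},
$$

by Poisson summation. This is $|y|+O(Le^{-\pi^2/h})=|y|+O(\theta)$. Since $\omega y^2/(y^2+\omega^2)\le\min\{\omega,L^2/\omega\}$, the omitted terms contribute $O(\theta h/(1-e^{-h}))=O(\theta)$. $\square$

**Theorem 2.4.** *For fixed $\varepsilon$, Problem (VaR) can be solved in time $N^{O(\log^2N)}\operatorname{poly}(\ell)$.*

*Proof.* For $\mu\in\mathcal U_\mu$ we have $\|G_\mu\|=N^{O(1)}$. The function minimized in (2) is $N^{O(1)}$ at $\tau=0$, and it is at least $\max\{\tau,\ \tau+(g(\mu)-\tau)/\varepsilon\}$. Hence $\tau$ can be restricted to $[-L_0,L_0]$ with $L_0=N^{O(1)}$. Choose $L=N^{O(1)}$, $L\ge1$, bounding $\|G_\mu-\tau E\|$ for all these $\mu$ and $\tau$.

Apply Lemma 2.3 with $\theta$ a small constant multiple of $N^{-2}$, so that $m=O(\log^2N)$. Each summand in (4) is 1-Lipschitz in $\omega_j$. We may thus round the $\omega_j$ upward to rationals with $O(\log N)$ bits and keep (4).

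Define

$$
\varphi_0=g(\mu),\qquad \varphi_{jp}=q_\mu^T(Q-\mathrm i\omega_jI)^{-p}q_\mu\qquad(1\le j\le m,\ p=1,2).
$$

Their real and imaginary parts form a rational quadratic map $\varphi:\mathbb R^k\to\mathbb R^{4m+1}$. On $\mathcal U_\mu$ its coordinates are bounded by $L^2/\theta^2$, and $\operatorname{Im}\varphi_{j1}\ge0$.

For $B=G_\mu-\tau E$ we have

$$
\operatorname{tr}\big[B^2(B^2+\omega_j^2I)^{-1}\big]=k+1-\omega_j\operatorname{Im}\operatorname{tr}(B-\mathrm i\omega_jI)^{-1},
$$

and block inversion gives

$$
\operatorname{tr}(B-\mathrm i\omega_jI)^{-1}=\operatorname{tr}(Q-\mathrm i\omega_jI)^{-1}+\frac{1+\varphi_{j2}}{\varphi_0-\tau-\mathrm i\omega_j-\varphi_{j1}}.
$$

Also $2\operatorname{tr}B_+=\operatorname{tr}Q+\varphi_0-\tau+\operatorname{tr}|B|$. Applying (4) to the eigenvalues of $B$, we obtain an explicit rational function $F$ with

$$
\tau+\tfrac1\varepsilon\operatorname{tr}(G_\mu-\tau E)_+=F(\varphi(\mu),\tau)+O(k\theta).
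$$

Consider the convex region where $\|\varphi\|_\infty\le2L^2/\theta^2$, $|\tau|\le L_0$ and all $\operatorname{Im}\varphi_{j1}\ge-\theta/2$. There the denominators have modulus at least $\theta/2$. Hence $F$ has a Lipschitz constant $\Lambda=N^{O(1)}$ in the maximum norm.

Cover $[-L^2/\theta^2,L^2/\theta^2]^{4m+1}$ by $N^{O(m)}$ rational cubes of side $\sigma=N^{-O(1)}$, with $\sigma\le\theta/2$. A cube meets $\varphi(\mathcal U_\mu)$ exactly when a system of $8m+3$ quadratic inequalities in $\zeta$ is solvable. After adding squared slack variables, Lemma 2.2 decides this in time $N^{O(m)}\operatorname{poly}(\ell)$.

For each cube that meets $\varphi(\mathcal U_\mu)$, minimize $F$ at its center over a $\sigma$-grid of values of $\tau$. Return the largest of these minima. The error is $O(k\theta+\Lambda\sigma)$, which is below $1/(2N)$ for suitable $\theta$ and $\sigma$. It suffices to evaluate $F$ within $1/(2N)$. $\square$

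**Remark 2.1.** The dual of (2) is

$$
\varepsilon V_\mu(g)=\max\{\operatorname{tr}(G_\mu P):0\preceq P\preceq I,\ \operatorname{tr}(EP)=\varepsilon\}.
$$

Writing $P=\varepsilon\begin{pmatrix}zz^T+C&z\\z^T&1\end{pmatrix}$ gives

$$
V_\mu(g)=\max\{g(\mu+z)+\operatorname{tr}(QC):\ C\succeq0,\ \varepsilon C+\kappa^{-2}zz^T\preceq I\}.
$$

If $Q\preceq0$, then $C=0$ is optimal. If $Q\succeq0$, then $C=(I-\kappa^{-2}zz^T)/\varepsilon$ is optimal. In both cases $V(g)$ is the maximum of a quadratic function over $\|\zeta\|\le1$, $\|z\|\le\kappa$. By [3], applied with the sum of the two squared constraints adjoined, it is computable within $1/N$ in time $\operatorname{poly}(\ell)$. Thus our lower bounds require indefinite $Q$.

**Remark 2.2.** Nothing changes if the covariance ranges over a set whose largest element in the semidefinite order is $\Sigma_0$, as for the matrix inequality considered in [6]. Indeed, a feasible pair $(\tau,Y)$ in Lemma 2.1 also bounds the conditional VaR under every distribution with the same mean and a smaller covariance.

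### 2.1. A closed form and two examples.

Both lower bounds start from the following formula.

**Proposition 2.5.** *Let $g(\xi)=(\xi+b)^TQ(\xi+b)$ and $w=\mu+b$. If $\|w\|\le\rho$, then*

$$
\varepsilon V_\mu(g)=\operatorname{tr}(G_\mu)_+
=\operatorname{tr}Q_++\tfrac12w^TQw+\frac1\pi\int_0^\infty\ln\big|1+w^TQ(Q-\mathrm i\omega I)^{-1}w\big|\,d\omega. \tag{5}
$$

*Proof.* Taking $\tau=0$ in (2) gives $\varepsilon V_\mu(g)\le\operatorname{tr}(G_\mu)_+$.

The matrix $G_\mu=(I\ \ w)^TQ(I\ \ w)$ annihilates the unit vector $\nu=(-w,1)/\sqrt{1+\|w\|^2}$. Let $P_+$ be the projector onto its positive eigenspace. Since $\|w\|\le\rho$,

$$
\operatorname{tr}(EP_+)\le1-\nu_{k+1}^2\le\varepsilon\le\nu_{k+1}^2 .
$$

So for some $t\in[0,1]$, the matrix $P=P_++t\nu\nu^T$ satisfies $0\preceq P\preceq I$ and $\operatorname{tr}(EP)=\varepsilon$. For every $\tau$,

$$
\varepsilon\tau+\operatorname{tr}(G_\mu-\tau E)_+\ge\varepsilon\tau+\operatorname{tr}\big((G_\mu-\tau E)P\big)=\operatorname{tr}(G_\mu)_+ .
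$$

This proves the first equality.

For the second, note that $\operatorname{tr}G_\mu=\operatorname{tr}Q+w^TQw$ and

$$
\det\Big(I+\frac{\mathrm i}{\omega}G_\mu\Big)=\det\Big(I+\frac{\mathrm i}{\omega}Q(I+ww^T)\Big)
=\det\Big(I+\frac{\mathrm i}{\omega}Q\Big)\big(1+w^TQ(Q-\mathrm i\omega I)^{-1}w\big).
$$

Now apply the identity $\max\{y,0\}=\frac y2+\frac1\pi\int_0^\infty\ln|1+\mathrm iy/\omega|\,d\omega$ to the eigenvalues of $G_\mu$ and of $Q$. $\square$

**Example 2.1.** Let $D=\operatorname{diag}(d_1I_p,\dots,d_mI_p)$ with $d_j>0$, and let $g(\xi',\xi'')=2\xi'^TD\xi''$. Take $\mu=(u,0)$, where $u=(u_1,\dots,u_m)$, $u_j\in\mathbb R^p$ and $\|u\|\le\rho$. Then (5) reads

$$
\varepsilon V_\mu(g)=\operatorname{tr}D+\Phi(\|u_1\|^2,\dots,\|u_m\|^2), \tag{6}
$$

where

$$
\Phi(y)=\frac1\pi\int_0^\infty\ln\Big(1+\sum_j\frac{y_jd_j^2}{d_j^2+\omega^2}\Big)d\omega.
$$

**Example 2.2.** Let $D\succ0$, $b\in\mathbb R^m$ and

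$$
g(\xi',\xi'')=\xi'^TD\xi'-\sum_{l=1}^ml\,(\xi''_l+b_l)^2 .
$$

Take $\mu=(u,z)$ with $\|(u,z+b)\|\le\rho$, and put

$$
h_l(u)=u^TD(D+lI)^{-1}u,\qquad e_l(u)=\frac{l\,h_l(u)}{1+h_l(u)}.
$$

Dropping the negative squares increases $G_\mu$ in the semidefinite order, so

$$
\varepsilon V_\mu(g)\le\operatorname{tr}D+u^TDu, \tag{7}
$$

with equality if $z+b=0$. If $\|z+b\|^2\le1/2$, we claim that

$$
\Big|\varepsilon V_\mu(g)-\operatorname{tr}D-u^TDu+\sum_le_l(u)(z_l+b_l)^2\Big|\le m\|z+b\|^4. \tag{8}
$$

The integrand in (5) is $\ln|R+S|$, where

$$
R(\omega)=1+u^TD(D-\mathrm i\omega I)^{-1}u,\qquad S(\omega)=\sum_l\frac{l(z_l+b_l)^2}{l+\mathrm i\omega}.
$$

On the closed upper half-plane, $R$ is analytic, $\operatorname{Re}R\ge1$, and $R=1+O(1/|\omega|)$ at infinity. For real $\omega$,

$$
|S|\le\|z+b\|^2\frac{m}{\sqrt{m^2+\omega^2}}\le\frac12 .
$$

Hence $\ln|R+S|$ differs from $\ln|R|+\operatorname{Re}(S/R)$ by at most $|S|^2$. This error contributes at most $m\|z+b\|^4/2$ to (5).

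Write $1/R=1+(1/R-1)$ and evaluate the second part by its residue at $\omega=\mathrm il$. We obtain

$$
\frac1\pi\int_0^\infty\operatorname{Re}\frac{l}{(l+\mathrm i\omega)R(\omega)}\,d\omega=\frac l2+l\Big(\frac1{R(\mathrm il)}-1\Big)=\frac l2-e_l(u).
$$

The terms $l/2$ cancel the negative part of $\frac12w^TQw$. The terms not involving $z+b$ sum to $\operatorname{tr}D+u^TDu$, by the equality case of (7). This proves (8).

## 3. Bilinear DRCCP under thin ellipsoidal mean information.

In this section, we show that the exponent in Theorem 2.4 has the best possible order. The exponential time hypothesis (ETH) states that, for some $c>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{cn})$. By [10], it implies that 3-SAT with $M$ clauses cannot be solved in time $2^{o(M)}$.

The first lemma encodes $m$ quadratic equations in one chance constraint. The loss in accuracy is exponential only in $\sqrt m$.

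**Lemma 3.1.** *Let $B_1,\dots,B_m\in\mathcal S^p$ satisfy $B_1=0$ and $\|B_j\|\le1/2$. Put*

$$
\Delta=\min_{\|v\|=1}\max_j|v^TB_jv|,\qquad s=\frac{\rho^2}{3m},\qquad y^*=(s,\dots,s).
$$

*Take $g$ and $\Phi$ from Example 2.1 with $d_j=e^{-j/\sqrt m}$. There is an explicit $A\succeq0$ with $\|A\|\le1$ such that*

$$
\varepsilon V(g)\le\operatorname{tr}D+\Phi(y^*)-\frac{s^2\Delta^2}{512}\,e^{-11\sqrt m},
$$

*with equality if $\Delta=0$.*

*Proof.* We first show that $\Phi$ is strongly concave on $\{y\ge0:\sum_jy_j\le1\}$. On this set the argument of the logarithm lies in $[1,2]$. Put $h=1/\sqrt m$. For $\alpha\in\mathbb R^m$,

$$
\begin{aligned}
-\alpha^T\nabla^2\Phi(y)\alpha
&\ge\frac1{4\pi}\int_0^\infty\Big(\sum_j\frac{\alpha_jd_j^2}{d_j^2+\omega^2}\Big)^2d\omega
=\frac18\sum_{i,j}\frac{\alpha_i\alpha_jd_id_j}{d_i+d_j}\\
&=\frac1{16}\sum_{i,j}\big(\alpha_i\sqrt{d_i}\big)\big(\alpha_j\sqrt{d_j}\big)\operatorname{sech}\frac{(i-j)h}{2}.
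\end{aligned}
$$

The least eigenvalue of a symmetric Toeplitz matrix is at least the minimum of its symbol. For $|t|\le\pi$, Poisson summation gives

$$
\sum_{j\in\mathbb Z}e^{\mathrm ijt}\operatorname{sech}\frac{jh}{2}=\frac{2\pi}{h}\sum_{j\in\mathbb Z}\operatorname{sech}\frac{\pi(t+2\pi j)}{h}\ge e^{-\pi^2/h}.
$$

Moreover, $d_j\ge e^{-\sqrt m}$ and $1+\pi^2<11$. With $\gamma=\nabla\Phi(y^*)$, whose entries are positive, we conclude that

$$
\Phi(y)\le\Phi(y^*)+\gamma^T(y-y^*)-\tfrac1{32}e^{-11\sqrt m}\|y-y^*\|^2. \tag{9}
$$

For $v\in\mathbb R^p$, define

$$
u_j(v)=\sqrt s\,(I+B_j)^{1/2}v,\qquad y_j(v)=\|u_j(v)\|^2=s\big(\|v\|^2+v^TB_jv\big),
$$

and let

$$
\mathcal U_\mu=\{(u(v),0):\ \gamma^Ty(v)\le\gamma^Ty^*\}.
$$

The defining inequality is $v^TWv\le1$, where $W=I+\sum_j\gamma_jB_j/\sum_j\gamma_j\succeq I/2$. So $\mathcal U_\mu$ is an ellipsoid with $A=(KK^T)^{1/2}$, where $K$ is the matrix of $\zeta\mapsto(u(W^{-1/2}\zeta),0)$. On it, $\|v\|^2\le2$ and $\|u(v)\|^2\le3ms=\rho^2$. Thus (6) and (9) apply, and the linear term in (9) is nonpositive.

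Every $v$ satisfies $\|y(v)-y^*\|_\infty\ge s\Delta/4$. Otherwise, the coordinate $j=1$ would give $\|v\|^2\ge1/2$, and then

$$
|v^TB_jv|=\frac{|y_j(v)-y_1(v)|}{s}<\frac\Delta2\le\Delta\|v\|^2
$$

for all $j$, contrary to the definition of $\Delta$. This proves the inequality. If $\Delta=0$, a unit vector that is a common zero of the forms gives $y(v)=y^*$, and equality holds. $\square$

The second lemma compresses a formula into few quadratic equations.

**Lemma 3.2.** *Given a 3-CNF formula with $M$ clauses, one can construct in time $2^{O(M^{1/3})}$ rational matrices as in Lemma 3.1, with $m=O(M^{2/3})$ and $p=2^{O(M^{1/3})}$. They satisfy $\Delta=0$ if the formula is satisfiable, and $\Delta\ge10^{-5}p^{-9}$ otherwise.*

*Proof.* Let the variables be numbered $1,\dots,n$, each occurring in some clause. Split the clauses into $O(M^{2/3})$ groups of at most $\lceil M^{1/3}\rceil$ clauses. For group $l$, list the assignments $a^l_1,\dots,a^l_{J_l}$ of its variables that satisfy it. Then $J_l=2^{O(M^{1/3})}$. If a list is empty, output a fixed instance with $\Delta=1/2$.

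Let $v\in\mathbb R^p$ consist of scalars $z_0,\dots,z_n$ and, for each group, a vector $w^l\in\mathbb R^{J_l}$ and a scalar $t_l$. For each group, take the three forms

$$
\sum_j(w^l_j)^2-z_0^2,\qquad \sum_jj\,(w_j^l)^2-z_0t_l,\qquad \sum_jj^2(w_j^l)^2-t_l^2. \tag{10}
$$

Add the single form

$$
\sum_l\Big(z_0-\sum_jw^l_j\Big)^2+\sum_l\ \sum_{i\text{ in group }l}\Big(z_i-\sum_ja^l_j(i)\,w^l_j\Big)^2. \tag{11}
$$

All these forms have norm at most $p^3$. Divide them by $2p^3$ and adjoin $B_1=0$.

A satisfying assignment gives a nonzero common zero. Take $z_0=1$, let $z_1,\dots,z_n$ be the assignment, and let $j_l$ index its restriction to group $l$. Then take $t_l=j_l$ and let $w^l$ be the $j_l$-th coordinate vector.

Conversely, suppose that $\|v\|=1$ and that all the forms (10) and (11) are at most $\theta=10^{-4}p^{-6}$ in absolute value. With $\sigma=z_0^2+\theta$, they give

$$
\|w^l\|^2\le\sigma,\qquad t_l^2\le2p^2\sigma,\qquad z_i^2\le4p\sigma .
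$$

Hence $1\le4p^3\sigma$ and $z_0^2\ge1/(8p^3)$. Divide $v$ by $z_0$. Now $z_0=1$, the forms are at most $\theta'=10^{-3}p^{-3}$ in absolute value, and $|t_l|\le2p$.

Combining the forms (10) with weights $t_l^2$, $-2t_l$ and $1$ gives

$$
\sum_j(j-t_l)^2(w^l_j)^2\le(1+|t_l|)^2\theta'\le9p^2\theta'.
$$

Let $j_l$ be an index nearest to $t_l$. Every other index has distance at least $1/2$ from $t_l$, so $\sum_{j\ne j_l}|w_j^l|\le6\sqrt{p^3\theta'}$. By (11), every variable $i$ of group $l$ satisfies

$$
|z_i-a^l_{j_l}(i)|\le2\sqrt{\theta'}+\sum_{j\ne j_l}|w^l_j|\le8\sqrt{p^3\theta'}<\tfrac12 .
$$

The assignments $a^l_{j_l}$ therefore agree on shared variables, and the formula is satisfiable. So an unsatisfiable formula has $\Delta\ge\theta/(2p^3)$. $\square$

We can now prove the main result of this section.

**Theorem 3.3.** *Fix a rational $\varepsilon\in(0,1)$. Under ETH, Problem (VaR) cannot be solved in time $N^{o(\log^2N)}\operatorname{poly}(\ell)$. This holds even if $A\succ0$, $\|A\|\le2$, and $g(\xi',\xi'')=2\xi'^TD\xi''$ with $D$ diagonal and $0\prec D\preceq I$.*

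*Proof.* Apply Lemma 3.2 and then Lemma 3.1 to a formula with $M$ clauses. The dimension is $k=2mp=2^{O(M^{1/3})}$. Put $V^*=(\operatorname{tr}D+\Phi(y^*))/\varepsilon$. If the formula is satisfiable, then $V(g)=V^*$. Otherwise $V(g)\le V^*-2^{-O(M^{1/3})}$, because $\sqrt m=O(M^{1/3})$.

Choose $N=2^{\lceil CM^{1/3}\rceil}$ with a constant $C$ so large that $k\le N$ and this gap exceeds $10/N$. The quantities $D$, $\gamma$, $V^*$ and $A$ are given by exponentials, one-dimensional integrals and matrix square roots, and $\gamma_j\ge d_j/4$. They can therefore be computed to any fixed inverse polynomial accuracy in time $N^{O(1)}$.

By (3), we may round $D$, add a small multiple of $I$ to $A$ and round it, while changing $V(g)$ by at most $1/N$. This gives a rational instance of the stated form with $\ell=N^{O(1)}$. Comparing its solution with $V^*$ decides satisfiability. An algorithm with the stated running time would thus solve 3-SAT in time $2^{o(\log^3N)}=2^{o(M)}$, contrary to ETH. $\square$

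In particular, under ETH no algorithm is polynomial in the input length and the reciprocal of the additive error, even for data of bounded norm.

## 4. Quadratic DRCCP under nearly spherical mean information.

The ellipsoids in Section 3 are very thin. In contrast, the ellipsoid $(\mu-\mu_0)^T\Sigma_0^{-1}(\mu-\mu_0)\le a^2$ used in [5, 6] becomes a ball after normalization. In this section, we show that exact feasibility is hard exponentially close to that case.

**Lemma 4.1.** [12] *If a graph $\Gamma$ on $n$ vertices has clique number $\operatorname{cl}(\Gamma)$, then*

$$
\max_{v\in\mathbb R^n,\ \|v\|=1}\ 2\sum_{\{i,j\}\text{ an edge}}v_i^2v_j^2=1-\frac1{\operatorname{cl}(\Gamma)}.
$$

**Theorem 4.2.** *Fix rational numbers $\varepsilon\in(0,1)$ and $a\in(0,\rho)$. Given rational $A\in\mathcal S^k$ and a rational quadratic function $g$, it is coNP-hard to decide whether*

$$
\inf_{\mathbb P\in\mathcal P_1}\mathbb P(g(\xi)\le0)\ge1-\varepsilon,
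$$

*even if $\mu_0=0$, $\Sigma_0=I$ and $\|A-aI\|\le2^{-k}$.*

*Proof.* Let $\Gamma$ have $n$ vertices and $m/2\ge1$ edges. Let $B_1,\dots,B_m$ be the matrices of the forms $\pm v_iv_j$, two for each edge. Put

$$
k=(m+1)n+m,\qquad \delta=2^{-k-1},\qquad d_j=1+\delta j/m\quad(0\le j\le m),
$$

and $D=\operatorname{diag}(d_0I_n,\dots,d_mI_n)$.

We first construct a subspace on which the functions $h_l$ of Example 2.2 encode the forms $B_l$. For $1\le l\le m$, let

$$
\bar h_l=\frac1{m+1}\sum_{j=0}^m\frac1{d_j+l},\qquad \beta_l=1+(l+1)a^2\bar h_l\in[1,2].
$$

For a parameter $\eta$, consider the following linear system in $Z_0,\dots,Z_m\in\mathcal S^n$:

$$
\sum_jZ_j=I,\qquad \sum_j\frac{Z_j}{d_j+l}=\bar h_lI+\frac{\eta\beta_l}{(l+1)a^2}B_l\quad(1\le l\le m).
$$

Its scalar coefficient matrix is nonsingular, because a nontrivial combination $\alpha_0+\sum_l\alpha_l/(d+l)$ has at most $m$ zeros in $d$. The matrix is rational and has polynomial bit length, so its inverse has norm at most $2^{\operatorname{poly}(n)}$.

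At $\eta=0$ the solution is $Z_j=I/(m+1)$. We can therefore fix a rational $\eta=2^{-\operatorname{poly}(n)}$ such that $Z_j\succeq I/(2m+2)$ for all $j$ and $m\eta^2\le1/(4n^2)$. Define

$$
u(v)=\big(a(Z_j/d_j)^{1/2}v\big)_{j=0}^m,\qquad \mathcal L=\{u(v):v\in\mathbb R^n\}.
$$

For unit vectors $v$, the linear system gives

$$
u(v)^TDu(v)=a^2,\qquad 1+(l+1)h_l(u(v))=\beta_l(1+\eta\,v^TB_lv). \tag{12}
$$

Next we define the instance. Let

$$
\mathcal U_\mu=\{(u,z):\ u^TDu+\delta\operatorname{dist}(u,\mathcal L)^2+\|z\|^2\le a^2\}.
$$

The matrix $H$ of this quadratic form satisfies $I\preceq H\preceq(1+2\delta)I$. Hence $A=aH^{-1/2}$ satisfies $\|A-aI\|\le\delta$. Take $g$ from Example 2.2 with

$$
b_l=t\sqrt{\beta_l(l+1)/l},
$$

where $t>0$ is small. Since $a<\rho$, we may assume $a+\|b\|\le\rho$, so that Example 2.2 applies on all of $\mathcal U_\mu$. Below, $O(\cdot)$ hides factors at most $2^{\operatorname{poly}(n)}$ that do not depend on $t$.

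For a unit vector $v$ and $e_l=e_l(u(v))$, equation (12) gives

$$
\min_{z_l}\big\{z_l^2+e_l(z_l+b_l)^2\big\}=\frac{b_l^2e_l}{1+e_l}
=t^2\Big(\beta_l-\frac1{1+\eta\,v^TB_lv}\Big), \tag{13}
$$

and the minimizer satisfies $|z_l|\le b_l$. We claim that

$$
\varepsilon V(g)=\operatorname{tr}D+a^2+t^2\Big(\Psi-\sum_l\beta_l\Big)+O(t^3), \tag{14}
$$

where

$$
\Psi=\max_{\|v\|=1}\sum_l\frac1{1+\eta\,v^TB_lv}.
$$

For the lower bound, take $v$ attaining $\Psi$, take the minimizers $z_l$ in (13), and put $u=\sqrt{1-\|z\|^2/a^2}\,u(v)$. Then $(u,z)\in\mathcal U_\mu$, $u^TDu=a^2-\|z\|^2$ and $\|u-u(v)\|=O(t^2)$. The functions $e_l$ are $O(1)$-Lipschitz on the unit ball. So (8) and (13) give the lower bound, with error $O(t^4)$.

For the upper bound, let $(u,z)\in\mathcal U_\mu$ attain $V(g)$. The lower bound and (7) imply $u^TDu\ge a^2-O(t^2)$. By the definition of $\mathcal U_\mu$, both $\|z\|$ and $\operatorname{dist}(u,\mathcal L)$ are then $O(t)$. Projecting $u$ onto $\mathcal L$ and rescaling, we find a unit vector $v$ with $\|u-u(v)\|=O(t)$. Since $u^TDu\le a^2-\|z\|^2$, estimate (8) yields

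$$
\varepsilon V(g)\le\operatorname{tr}D+a^2-\sum_l\big[z_l^2+e_l(u(v))(z_l+b_l)^2\big]+O(t^3).
$$

Together with (13), this proves (14).

Finally, the two terms of $\Psi$ belonging to an edge add up to $2/(1-\eta^2v_i^2v_j^2)$. By Lemma 4.1,

$$
0\le\Psi-m-\eta^2\Big(1-\frac1{\operatorname{cl}(\Gamma)}\Big)\le m\eta^4\le\frac{\eta^2}{4n^2}.
$$

The numbers $1-1/j$ for $1\le j\le n$ are at least $1/n^2$ apart. Choose $t=2^{-\operatorname{poly}(n)}$ so that the error in (14) is below $t^2\eta^2/(16n^2)$.

All the data can be computed to $\operatorname{poly}(n)$ bits in polynomial time. By (3), we can round $A$ and $g$ so that $\varepsilon V(g)$ changes by at most $t^2\eta^2/(16n^2)$ and $\|A-aI\|\le2^{-k}$. Given $2\le j\le n$, we can then compute a rational $\gamma$ such that

$$
V(g-\gamma)\le0\iff\operatorname{cl}(\Gamma)<j .
$$

By Lemma 2.1, this reduces the complement of CLIQUE to the stated problem. $\square$

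## 5. Conclusions.

In this paper, we have examined how far the tractable reformulation of [6] can be extended beyond linear inequalities. Unless P = NP, there is no polynomial-time exact feasibility test for one indefinite quadratic inequality. This holds even with a known covariance and a nearly spherical set of means of fixed radius below $\rho$. For general ellipsoids and a fixed risk level, the worst case VaR can still be approximated in quasi-polynomial time. Under ETH, the exponent $\log^2N$ of our algorithm has the optimal order.

Two cases are not settled. For the exact ball $A=aI$ and indefinite $Q$, we have neither a hardness proof nor a polynomial algorithm. For ellipsoids of bounded condition number, Theorem 3.3 does not apply, and Theorem 4.2 uses exponentially small gaps. A faster approximation scheme may exist for them.
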